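# ON THE SOLVABILITY THRESHOLD FOR QUASI-VARIATIONAL INEQUALITIES OF OBSTACLE TYPE IN A CONE ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quasi-variational inequality of obstacle type is studied for the Dirichlet Laplacian on a bounded Lipschitz domain of dimension at least two, with the order given by an arbitrary solid closed convex cone $K$. The obstacle mapping is order bounded and $\alpha$-Lipschitz in the uniform norm. A constant $\kappa(K)$, defined by successive projections, gives the exact threshold for bounded obstacles. There is a unique solution if $\alpha\kappa<1$, while both existence and uniqueness can fail if $\alpha\kappa>1$. The constant is finite if and only if $K$ is polyhedral. For continuous obstacles and the Euclidean norm, existence is governed instead by the width $\gamma$ of the cone: it holds if $\alpha<\gamma/(1+\gamma)$ and can fail if $\alpha>2\gamma$.

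## 1. Introduction

Let $K$ be a closed convex cone in a Euclidean space and $K^*$ its dual cone, and write $y\ge_K z$ when $y-z\in K$. For given mappings $f$ and $m$, the *quasi-variational inequality of obstacle type* asks for $u\ge_K m(u)$ such that $\langle f(u),v-u\rangle\ge0$ for all $v\ge_K m(u)$. Equivalently,

$$u-m(u)\in K,\qquad f(u)\in K^*,\qquad \langle f(u),u-m(u)\rangle=0.\tag{1}$$

Building on [4] and [15], Yao [19, Theorem 3.8] obtained a solution of (1) when $K$ is solid, $f$ is continuous and coercive, and $m$ is continuous and bounded above in the order. The shape of the cone plays no part in that result. In applications, however, (1) is usually the discretisation of an elliptic problem, for which compactness is no longer available.

We determine how the cone enters when one passes to the elliptic problem. Let $K\subset\mathbf R^N$ and $\Omega\subset\mathbf R^n$, and consider the following problem.

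Find a bounded $u\in H^1_0(\Omega;\mathbf R^N)$ with $u\ge_K m(u)$ such that

$$\int_\Omega\nabla u\cdot\nabla(v-u)\ge0\quad\text{for all }v\in H^1_0(\Omega;\mathbf R^N)\text{ with }v\ge_K m(u).\tag{2}$$

Here $m$ maps functions to functions and need not be local, compact or order preserving. We assume that it is order bounded and $\alpha$-Lipschitz in the uniform norm.

If $K=\mathbf R_+$, the comparison principle shows that $\alpha<1$ suffices for unique solvability. See [3, 14] for the order method and [1, 5] for its recent development. That method is not available for a general cone. The smallness conditions of [13, 18] apply to every cone, but they are stated in the energy norm and so involve derivatives of the obstacle.

The closest earlier results concern evolution problems. The Skorokhod problem with normal reflection is Lipschitz in the uniform norm on polyhedra [6, 8], and satisfies a square root estimate on solid convex sets [17]. Existence for state-dependent sweeping processes is treated in [9]. We borrow from [6, 8] the idea of a convex set invariant under projections.

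For a bounded Lipschitz domain with $n\ge2$, a solid cone $K\ne\mathbf R^N$ and order bounded $m$, we prove the following.

- For bounded obstacles, $1/\kappa(K)$ is the exact threshold for both existence and uniqueness, the case of equality being left open. It is positive precisely for polyhedral cones. Thus for the Lorentz cone with $N\ge3$, problem (2) can be unsolvable however small $\alpha$ is, although every finite difference analogue is solvable by [19].
- For continuous obstacles and the Euclidean norm, Yao's theorem extends to every solid cone, provided that $m$ is a compact perturbation of a mapping with Lipschitz constant below $\gamma/(1+\gamma)$. Here $\gamma$ is the width of $K$, and this bound cannot be raised above $2\gamma$.

Section 2 collects the notation and some basic estimates. Section 3 contains the two theorems, followed by an application to the finite-dimensional problem (1).

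## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $P_B$ for the Euclidean projection onto a closed convex set $B$. Let $\|\cdot\|$ be any norm on $\mathbf R^N$, and let $\|u\|_\infty$ be the essential supremum of $\|u(x)\|$. Lipschitz constants of mappings between function spaces refer to $\|\cdot\|_\infty$.

**REMARK.** The following conventions are in force from now on.

1. $\Omega\subset\mathbf R^n$ is a bounded Lipschitz domain and $n\ge2$.
2. $K\ne\mathbf R^N$ is a closed convex cone with nonempty interior.
3. $H=H_0^1(\Omega;\mathbf R^N)$, $L^\infty=L^\infty(\Omega;\mathbf R^N)$, $\mathcal C=C(\bar\Omega;\mathbf R^N)$ and $E(u,v)=\int_\Omega\nabla u\cdot\nabla v$. Inequalities between functions hold almost everywhere.
4. The *width* $\gamma\in(0,1]$ is the largest radius of a Euclidean ball in $K$ centred at a unit vector. We fix $e$ with $|e|=1/\gamma$ such that the Euclidean unit ball about $e$ lies in $K$. Thus $|z|\le M$ implies $z\le_K Me$, and $|\lambda|\le\langle e,\lambda\rangle$ for $\lambda\in K^*$.

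An obstacle $\psi\in L^\infty$ is *admissible* if $X(\psi)=\{v\in H:v\ge_K\psi\}$ is nonempty. In that case $S\psi$ denotes the unique $u\in X(\psi)$ with $E(u,v-u)\ge0$ for all $v\in X(\psi)$. The mapping $S$ is positively homogeneous, and (2) reads $u=S(m(u))$.

We call $m$ *order bounded* if there is $u_0\in H\cap\mathcal C$ with $m(v)\le_K u_0$ for all $v$. A bounded load in (2) can be removed by subtracting the solution of the corresponding Poisson problem, so we omit it.

Let $\mathcal A$ be the set of unit vectors $a$ such that $\{y:\langle a,y\rangle\ge0\}$ is the only half-space supporting $K$ at some boundary point $z$. For such $a$ and $z$, the sets $K-Rz$ increase with $R>0$, and their union is dense in that half-space. By [16, Theorem 18.8],

$$K=\{y:\langle a,y\rangle\ge0\text{ for all }a\in\mathcal A\}.\tag{3}$$

In particular, $K$ is polyhedral if and only if $\mathcal A$ is finite.

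Call a hyperplane *allowed* if it has the form $\{y:\langle a,y\rangle=\langle a,\delta\rangle\}$ with $a\in\mathcal A$ and $\|\delta\|\le1$. Let $\mathcal O$ be the set of points reached from $0$ by finitely many orthogonal projections onto allowed hyperplanes. Define

$$\kappa=\kappa(K)=\sup\{\|y\|:y\in\mathcal O\}\in(0,\infty].$$

**LEMMA 2.1.** *Let $B$ be closed and convex with $0\in B$, and let $\Phi=I-P_B$. If $d\in H$, then $\Phi(d)\in H$ and $E(d,\Phi(d))\ge E(\Phi(d),\Phi(d))$.*

**PROOF.** We have $\Phi(0)=0$ and $\langle y-y',\Phi y-\Phi y'\rangle\ge|\Phi y-\Phi y'|^2$. Apply this to the difference quotients of $d$. ∎

**LEMMA 2.2.** *Let $\psi,\psi'$ be admissible, $u=S\psi$ and $u'=S\psi'$.*

(i) *If $\psi\le_K Me$ with $M\ge0$, then $|u-Me|\le M|e|$.*

(ii) *If a constant $q$ satisfies $q\ge_K\psi$ on an open set $U\subset\Omega$, then $\Delta|u-q|^2\ge2|\nabla u|^2$ in $U$.*

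(iii) *If $|\psi-\psi'|\le\varepsilon$, then $|u-u'|^2\le2\varepsilon\langle e,u+u'\rangle$.*

**PROOF.** (i) Let $B$ be the ball with centre $Me$ and radius $M|e|$. At each point, $P_Bu=u-\Phi(u)$ is a convex combination of $u$ and $Me$, so $P_Bu\in X(\psi)$. Hence $E(u,\Phi(u))\le0$, and $\Phi(u)=0$ by Lemma 2.1.

(ii) Test with $u+\zeta(q-u)$, where $\zeta\in C_c^\infty(U)$ and $0\le\zeta\le1$.

(iii) Let $d=u-u'$ and $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$. Test the two problems with $u+\zeta(\varepsilon e-d)$ and $u'+\zeta(\varepsilon e+d)$. Adding gives $E(d,\zeta d)\le\varepsilon E(u+u',\zeta e)$. Hence $\frac12|d|^2-\varepsilon\langle e,u+u'\rangle$ is subharmonic. By (i) it belongs to $H^1_0(\Omega)$, so it is nonpositive. ∎

For a bounded subset $A$ of a Banach space, let $\chi(A)$ be the infimum of the numbers $r$ such that finitely many balls of radius $r$ cover $A$. We shall use Darbo's theorem in the following form [2].

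**THEOREM 2.3.** *Let $T$ be a continuous mapping of a nonempty bounded closed convex subset $D$ of a Banach space into itself. If there is $c<1$ with $\chi(T(A))\le c\chi(A)$ for all $A\subset D$, then $T$ has a fixed point.*

## 3. The main results

We begin with the geometry of $\kappa$. The boundedness asserted in the next lemma is known [6, 8, 11], and a proof is included for completeness.

**LEMMA 3.1.** *The constant $\kappa(K)$ is finite if and only if $K$ is polyhedral.*

**PROOF.** By equivalence of norms and scaling, we may take $\|\cdot\|=|\cdot|$.

Suppose that $\mathcal A$ is infinite. Then it contains distinct vectors $a,a'$ that are arbitrarily close. Alternating projections onto $\langle a,y\rangle=1$ and $\langle a',y\rangle=-1$ converge to a common point $y$ of these hyperplanes, and $|y|\ge2/|a-a'|$. So $\kappa=\infty$.

Suppose that $\mathcal A$ is finite. Let $\mathcal V$ be the family of subspaces spanned by subsets of $\mathcal A$, including $\{0\}$. Let $\omega\le1$ be the least positive value of $\operatorname{dist}(a,V)$ for $a\in\mathcal A$ and $V\in\mathcal V$. Put $r_0=0$, $r_{j+1}=r_j+(1+\sqrt{r_j})^2/\omega^2$ and

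$$D=\{y:\operatorname{dist}(y,V)^2\le r_N-r_{\dim V}\text{ for all }V\in\mathcal V\}.$$

The set $D$ is bounded and contains $0$, so it suffices to show that it is invariant.

Let $y'$ be the projection of $y\in D$ onto an allowed hyperplane with normal $a$. Then $|y'|^2\le\operatorname{dist}(y,\mathbf Ra)^2+1\le r_N$. Suppose that $\operatorname{dist}(y',V)^2>r_N-r_j$ for some $V\in\mathcal V$ of dimension $j$. Then $a\notin V$ and $|P_Vy'|^2<r_j$. Hence $a'=a-P_Va$ satisfies $|a'|\ge\omega$ and $|\langle a',y'\rangle|\le1+\sqrt{r_j}$. It follows that

$$\operatorname{dist}(y',V)^2=\operatorname{dist}(y,V+\mathbf Ra)^2+\frac{\langle a',y'\rangle^2}{|a'|^2}\le r_N-r_j,$$

which is a contradiction. ∎

The next lemma replaces the comparison principle.

**LEMMA 3.2.** *If $\kappa<\infty$, then $\|S\psi_1-S\psi_2\|_\infty\le\kappa\|\psi_1-\psi_2\|_\infty$ for all admissible $\psi_1,\psi_2$.*

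**PROOF.** By homogeneity we may assume that $\delta=\psi_1-\psi_2$ satisfies $\|\delta\|_\infty=1$. Let $B$ be the closed convex hull of $\mathcal O$. Projections onto allowed hyperplanes are affine, so they map $B$ into itself. Put

$$u_i=S\psi_i,\quad w_i=u_i-\psi_i,\quad d=u_1-u_2,\quad y=P_Bd,\quad \nu=d-y.$$

At almost every point and for every $a\in\mathcal A$, we have $y+\langle a,\delta-y\rangle a\in B$. Since $\nu$ is an outer normal to $B$ at $y$, this gives

$$\langle a,\nu\rangle\,\langle a,y-\delta\rangle\ge0.$$

As $w_1-w_2=\nu+(y-\delta)$, the number $\langle a,\nu\rangle$ lies between $0$ and $\langle a,w_1-w_2\rangle$. Thus $\langle a,w_1-\nu\rangle$ and $\langle a,w_2+\nu\rangle$ both lie between the nonnegative numbers $\langle a,w_1\rangle$ and $\langle a,w_2\rangle$.

By (3), $u_1-\nu\in X(\psi_1)$ and $u_2+\nu\in X(\psi_2)$. Testing with these functions and adding gives $E(d,\nu)\le0$. By Lemma 2.1, $\nu=0$. Hence $d$ takes its values in $B$. ∎

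To see that this bound is exact, we reproduce successive projections inside the elliptic problem. Fix $k\ge1$ and $\rho>1$. For a *chain* $p=(p_1,\dots,p_k)\in(\mathbf R^N)^k$, let $v(p)=(v_1,\dots,v_k)$ be the unique minimiser of

$$\sum_{j=1}^k\rho^{-j}|v_j-v_{j-1}|^2\quad\text{subject to}\quad v_0=0,\quad v_j\in p_j+K.\tag{4}$$

With $v_{k+1}=v_k$, $g_j=\rho^{-j}(v_j-v_{j-1})$ and $\lambda_j=g_j-g_{j+1}$, the optimality conditions are

$$\lambda_j\in K^*,\qquad\langle\lambda_j,v_j-p_j\rangle=0\qquad(1\le j\le k).\tag{5}$$

We compare $v(p)$ with Moreau's catching-up sequence [12], given by $\bar v_0=0$ and $\bar v_j=P_{p_j+K}\bar v_{j-1}$.

**LEMMA 3.3.** *If $M\ge0$ and $p_j\le_K Me$ for all $j$, then $|v_j-Me|\le M|e|$ and $|v_k-\bar v_k|\le2kM|e|/\rho$.*

**PROOF.** Projecting all the $v_j$ onto the ball with centre $Me$ and radius $M|e|$ preserves the constraints in (4) and does not increase the sum. The first bound follows by uniqueness. By (5),

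$$v_j=P_{p_j+K}(v_j-\rho^j\lambda_j)=P_{p_j+K}\big(v_{j-1}+\rho^{-1}(v_{j+1}-v_j)\big).$$

The second bound follows because projections are nonexpansive. ∎

The next lemma places infinitely many independent copies of (4) in $\Omega$. This is where $n\ge2$ is needed. Choose disjoint closed balls $U_i\subset\Omega$, with centres $\xi_i$, which shrink to a point $\xi_\infty\in\Omega$ lying in none of them.

**LEMMA 3.4.** *Let $\Pi$ be a bounded set of chains. There are $u_*\in H\cap\mathcal C$, balls $D_i\subset U_i$ centred at $\xi_i$, and linear mappings $J_i$ from chains to $H\cap\mathcal C$, with the following properties.*

(i) *$J_ip$ vanishes outside $U_i$, equals $p_k$ on $D_i$, and takes its values in the convex hull of $0,p_1,\dots,p_k$.*

(ii) *For every sequence $(p^i)$ in $\Pi$, the obstacle $\psi=u_*+\sum_iJ_ip^i$ lies in $H\cap L^\infty$, and*

$$S\psi=u_*+\sum_iJ_iv(p^i).$$

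(iii) *All these obstacles lie below a single $u_0\in H\cap\mathcal C$.*

**PROOF.** Let $G$ be the fundamental solution of $-\Delta$, and let $G_i$ be the value of $G(x-\xi_i)$ on $\partial U_i$. For numbers $\varepsilon_i>0$ to be chosen, put $t=\varepsilon_i(G(x-\xi_i)-G_i)$ on $U_i$.

Let $t_0=0$, $t_j=t_{j-1}+\rho^j$ and $D_i=\{x\in U_i:t\ge t_k\}$. On $U_i$, let $J_ip$ be the function of $t$ which is affine on each $[t_{j-1},t_j]$, equals $p_j$ at $t_j$ (with $p_0=0$), and is constant for $t\ge t_k$. Extend it by zero. Then (i) holds, and

$$E(J_ip,J_ip)=\varepsilon_i\sum_j\rho^{-j}|p_j-p_{j-1}|^2.\tag{6}$$

Let $\sigma_{ij}$ be the uniform probability measure on the sphere $\{t=t_j\}$ in $U_i$. For $v=v(p)$ we have $J_iv=\sum_j\lambda_j\min(t,t_j)$ on $U_i$. Hence

$$-\Delta J_iv=\varepsilon_i\Big(\sum_{j=1}^k\lambda_j\sigma_{ij}-g_1\sigma_{i0}\Big).\tag{7}$$

By (5) and Lemma 3.3, the vectors $g_1=\sum_j\lambda_j$ arising from $p\in\Pi$ form a bounded subset of $K^*$. So a large multiple $b$ of a relative interior point of $K^*$ satisfies $b-g_1\in K^*$ for all of them.

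Let $h_i\in H_0^1(\Omega)\cap C(\bar\Omega)$ solve $-\Delta h_i=\sigma_{i0}$. Choose the $\varepsilon_i$ so that

$$\sum_i\varepsilon_i\big(1+\|h_i\|_{H^1}+\sup|h_i|\big)<\infty,$$

and put $u_*=b\sum_i\varepsilon_ih_i$. By (6) and the disjointness of the supports, the series defining $\psi$ and $u=u_*+\sum_iJ_iv(p^i)$ converge in $H$. By (7),

$$-\Delta u=\sum_i\varepsilon_i\Big((b-g_1^i)\sigma_{i0}+\sum_j\lambda^i_j\sigma_{ij}\Big)\quad\text{in }H^{-1},$$

and every coefficient lies in $K^*$. Therefore $E(u,w-\psi)\ge0$ for all $w\in X(\psi)$.

The function $u-\psi=\sum_iJ_i(v(p^i)-p^i)$ takes values in $K$ by (i). It vanishes on $\partial U_i$ and equals $v_j(p^i)-p_j^i$ on the support of $\sigma_{ij}$. So $E(u,u-\psi)=0$ by (5). This proves that $u=S\psi$.

For (iii), take $u_0=u_*+M\zeta e$, where $M$ is large and $\zeta\in C_c^\infty(\Omega)$ is nonnegative and equals $1$ on all the $U_i$. ∎

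We can now prove our first main result.

**THEOREM 3.5.** *Let $\alpha>0$.*

(i) *The least Lipschitz constant of $S$ on the admissible obstacles is $\kappa(K)$.*

(ii) *If $\alpha\kappa<1$, then (2) has exactly one solution for every order bounded $\alpha$-Lipschitz mapping $m:L^\infty\to L^\infty$. The iteration $u^{l+1}=S(m(u^l))$ converges uniformly to it with ratio $\alpha\kappa$.*

(iii) *If $\alpha\kappa>1$, there is an order bounded $\alpha$-Lipschitz mapping $m:L^\infty\to L^\infty$ for which (2) has no solution.*

(iv) *If $\alpha\kappa>1$, there is an order bounded $\alpha$-Lipschitz mapping $m:L^\infty\to\mathcal C$ for which (2) has at least two continuous solutions.*

**PROOF.** Part (ii) follows from Lemmas 2.2 (i) and 3.2 and the contraction principle. The other parts rest on one construction.

Fix $\eta>0$ and a nonzero point $y_k\in\mathcal O$. There are $a_j\in\mathcal A$, real numbers $c_j$ and vectors $\delta_j$ such that

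$$y_0=0,\quad y_j=y_{j-1}+c_ja_j,\quad\langle a_j,y_j\rangle=\langle a_j,\delta_j\rangle,\quad\|\delta_j\|\le1.$$

Let $z_j$ be a boundary point of $K$ associated with $a_j$ as in the definition of $\mathcal A$. Put $o_j=\sum_{l\le j}|c_l|a_l$, and for $s\in[0,1]$ define a chain by

$$p_j(s)=o_j+s\delta_j-Rz_j.$$

As $R\to\infty$, the sets $p_j(s)+K$ increase to a dense subset of the half-space

$$\{y:\langle a_j,y\rangle\ge\langle a_j,o_j+sy_j\rangle\}.$$

The projection of $o_{j-1}+sy_{j-1}$ onto this half-space is $o_j+sy_j$, because the increment $(|c_j|+sc_j)a_j$ is a nonnegative multiple of $a_j$.

The projections onto $K-Rz_j$ converge pointwise and are nonexpansive, so they converge uniformly on bounded sets. Hence the catching-up sequence of $p(s)$ satisfies $\bar v_k\to o_k+sy_k$, uniformly in $s$. Choose $R$ large, and then $\rho$ large by Lemma 3.3, so that

$$\|v_k(p(s))-o_k-sy_k\|\le\eta\|y_k\|\qquad(0\le s\le1).\tag{8}$$

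Apply Lemma 3.4 to the chains $p(s)$ together with the zero chain. For $\mathbf s=(s_i)\in[0,1]^{\mathbf N}$ put

$$\psi(\mathbf s)=u_*+\sum_iJ_ip(s_i).$$

By Lemma 3.4 (i), $\|\psi(\mathbf s)-\psi(\mathbf s')\|_\infty\le\sup_i|s_i-s_i'|$.

Let $y^*$ be a linear functional of norm $1/\|y_k\|$ with $y^*(y_k)=1$. Write $[t]=\min(1,\max(0,t))$ and define

$$\ell_i(u)=\Big[y^*\Big(\frac1{|D_i|}\int_{D_i}(u-u_*)-o_k\Big)\Big].$$

Each $\ell_i$ is Lipschitz on $L^\infty$ with constant $1/\|y_k\|$. By (8) and Lemma 3.4 (ii),

$$|\ell_i(S\psi(\mathbf s))-s_i|\le\eta\quad\text{for all }i\text{ and }\mathbf s.\tag{9}$$

Taking $\mathbf s\equiv0$ and $\mathbf s\equiv1$ shows that the Lipschitz constant of $S$ is at least $(1-2\eta)\|y_k\|$. Together with Lemma 3.2, this proves (i).

Now let $\alpha\kappa>1$. Choose $y_k$ and $\tau\in(0,1]$ with $1+3\tau\le\alpha\|y_k\|$, and take $\eta=\tau/4$.

For (iii) we use a shift, as is customary for Lipschitz mappings without fixed points (compare [10]). Put $L(u)=\limsup_i\ell_i(u)$ and

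$$s_1(u)=1,\qquad s_{i+1}(u)=[(1+\tau)\ell_i(u)-2\tau L(u)],\qquad m(u)=\psi(\mathbf s(u)).$$

Then $m$ is order bounded and has Lipschitz constant at most $(1+3\tau)/\|y_k\|\le\alpha$. Suppose that $u=S(m(u))$. By (9), $|\ell_i(u)-s_i(u)|\le\eta$ for all $i$. Taking upper limits gives

$$L(u)\le(1-\tau)L(u)+\eta,$$

so $L(u)\le1/4$. If $s_i(u)=1$, then

$$(1+\tau)\ell_i(u)-2\tau L(u)\ge(1+\tau)(1-\tau/4)-\tau/2\ge1,$$

so $s_{i+1}(u)=1$. Hence $s_i(u)=1$ for all $i$, and $L(u)\ge1-\eta\ge3/4$. This contradiction proves (iii).

For (iv), put

$$\vartheta(t)=\big[\tfrac12+(1+3\tau)(t-\tfrac12)\big],\qquad m(u)=u_*+J_1p\big(\vartheta(\ell_1(u))\big).$$

This mapping is order bounded, is $\alpha$-Lipschitz and takes values in $\mathcal C$. We have $\vartheta=0$ on $[0,\eta]$ and $\vartheta=1$ on $[1-\eta,1]$. By (8) and Lemma 3.4 (ii), the continuous functions $u_*+J_1v(p(0))$ and $u_*+J_1v(p(1))$ are distinct solutions. ∎

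Combining Theorem 3.5 with Lemma 3.1 gives the following characterisation.

**COROLLARY 3.6.** *The following statements are equivalent:*

(i) *$K$ is polyhedral;*

(ii) *$S$ is Lipschitz in the uniform norm;*

(iii) *for some $\alpha>0$, (2) has at least one solution for every order bounded $\alpha$-Lipschitz $m:L^\infty\to L^\infty$;*

(iv) *for some $\alpha>0$, (2) has at most one solution for every such $m$.*

The obstacles in the proof of Theorem 3.5 (iii) are continuous except at the single point $\xi_\infty$. This exception matters. For continuous obstacles, $S$ satisfies a linear estimate for the measure of noncompactness even when it is not Lipschitz. The choice of a good radius in the proof below follows [7].

**LEMMA 3.7.** *Let $\|\cdot\|=|\cdot|$ and $u_0\in H\cap\mathcal C$. If $\Psi\subset\mathcal C$ is bounded and $\psi\le_K u_0$ for all $\psi\in\Psi$, then $S\Psi\subset\mathcal C$ and*

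$$\chi(S\Psi)\le(1+1/\gamma)\chi(\Psi).$$

**PROOF.** Fix $\varepsilon>\chi(\Psi)$ and $\eta>0$. By Lemma 2.2 (i), the functions $u=S\psi$ with $\psi\in\Psi$ are uniformly bounded. The constants below do not depend on $\psi$.

*Near the boundary.* By Lemma 2.2 (ii), $|u-\eta e|^2$ is subharmonic in $U=\{x\in\Omega:|u_0(x)|<\eta\}$. Let $\varphi\in H^1_0(\Omega)$ solve $-\Delta\varphi=1$. It is positive in $\Omega$, continuous on $\bar\Omega$ and zero on $\partial\Omega$.

Choose $A\ge0$ so that $A\varphi\ge|u-\eta e|^2$ on the compact set $\{|u_0|\ge\eta/2\}\subset\Omega$. The positive part of $|u-\eta e|^2-\eta^2|e|^2-A\varphi$ then belongs to $H_0^1(U)$, and it vanishes by the maximum principle. Hence there is $r>0$ such that $|u|\le3\eta|e|$ within distance $2r$ of $\partial\Omega$.

*In the interior.* The set $\Psi$ is covered by finitely many balls of $\mathcal C$ of radius less than $\varepsilon$. After decreasing $r$, each $\psi\in\Psi$ is therefore within $\varepsilon$ of some constant $c$ on each ball $B_r=B_r(x_0)\subset\Omega$.

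For $\varrho\le r$, let $u_\varrho$ and $\psi_\varrho$ be the means of $u$ and $\psi$ over the concentric ball $B_\varrho$. Put

$$q_\varrho=u_\varrho+c-\psi_\varrho+\varepsilon e.$$

Then $|q_\varrho-u_\varrho|\le(1+|e|)\varepsilon$. Moreover, $q_\varrho-\psi=(u_\varrho-\psi_\varrho)+(\varepsilon e+c-\psi)\in K$ on $B_r$, so Lemma 2.2 (ii) applies to each $q_\varrho$.

Let $h(\varrho)$ be the mean of $|u-q_r|^2$ over $\partial B_\varrho$. It is uniformly bounded, and for $2\varrho<r$,

$$h(2\varrho)-h(\varrho)\ge c_n\varrho^{2-n}\int_{B_\varrho}|\nabla u|^2.$$

Sum this over $\varrho=2^{-2}r,\dots,2^{-l-1}r$. For one of these $l$ radii the right side is at most $C/l$. At that radius, Poincaré's inequality gives

$$\Big(\frac1{|B_\varrho|}\int_{B_\varrho}|u-q_\varrho|^2\Big)^{1/2}\le(1+|e|)\varepsilon+Cl^{-1/2}.$$

Since $|u-q_\varrho|^2$ is subharmonic, for $0<\beta<1$ we obtain

$$|u-q_\varrho|\le(1-\beta)^{-n/2}\big((1+|e|)\varepsilon+Cl^{-1/2}\big)\quad\text{on }B_{\beta\varrho}.$$

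Choose $l$ and $\beta$ so that this bound is at most $(1+|e|)\varepsilon+\eta$.

*Conclusion.* Put $r'=\beta2^{-l-1}r$. On the part of $\Omega$ in any ball of radius $r'$ centred in $\bar\Omega$, each $u$ is within $(1+|e|)\varepsilon+3\eta|e|$ of a constant. Take a fixed finite continuous partition of unity on $\bar\Omega$ subordinate to such balls. It shows that each $u$ is within the same distance of a bounded subset of a fixed finite-dimensional subspace of $\mathcal C$.

When $\Psi$ is a single obstacle, $\varepsilon$ and $\eta$ can be arbitrarily small, so $S\psi\in\mathcal C$. In general, let $\varepsilon\to\chi(\Psi)$ and $\eta\to0$. ∎

Our second main result extends Yao's existence theorem to (2).

**THEOREM 3.8.** *Let $\|\cdot\|=|\cdot|$.*

(i) *Let $m=m_1+m_2:\mathcal C\to\mathcal C$ be order bounded. Suppose that $m_1$ is $\alpha$-Lipschitz with $\alpha<\gamma/(1+\gamma)$, and that $m_2$ is continuous and maps bounded sets to relatively compact sets. Then (2) has a solution in $\mathcal C$.*

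(ii) *If $\alpha>2\gamma$, there is an order bounded $\alpha$-Lipschitz mapping $m:\mathcal C\to\mathcal C$ for which (2) has no solution in $\mathcal C$.*

**PROOF.** (i) By Lemmas 2.2 and 3.7, $S\circ m$ is a continuous mapping of $\mathcal C$ into a ball of $\mathcal C$. For bounded $A$ we have $\chi(m(A))\le\alpha\chi(A)$, and hence

$$\chi(S(m(A)))\le\alpha(1+1/\gamma)\chi(A).$$

Theorem 2.3 now gives a fixed point.

(ii) Let $(\delta_j)$ be a sequence in the closed unit ball, every tail of which is dense. Put $\bar v_0=0$ and $\bar v_j=P_{\delta_j+K}\bar v_{j-1}$. Since $e\in\delta_j+K$, the sequence $(\bar v_j)$ is bounded. Its increments lie in $K^*$, so

$$|\bar v_j-\bar v_{j-1}|\le\langle e,\bar v_j-\bar v_{j-1}\rangle,$$

and the sequence converges. The closed unit ball about the limit lies in $K$, so the limit has norm at least $1/\gamma$.

By Lemma 3.3, we can choose $k$ and $\rho$ so that the chain $p=(\delta_1,\dots,\delta_k)$ and the vector $y=v_k(p)$ satisfy $\alpha|y|\ge2$. Apply Lemma 3.4 to the chains $sp$ with $0\le s\le1$, noting that $v(sp)=sv(p)$. For $u\in\mathcal C$ put

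$$\ell_i(u)=|y|^{-2}\big\langle y,(u-u_*)(\xi_i)-(u-u_*)(\xi_\infty)\big\rangle,$$

$$s_1(u)=1,\qquad s_{i+1}(u)=[\ell_i(u)],\qquad m(u)=u_*+\sum_is_i(u)J_ip.$$

Continuity of $u$ gives $s_i(u)\to0$, so $m(u)\in\mathcal C$. The mapping $m$ is order bounded and has Lipschitz constant at most $2/|y|\le\alpha$.

A solution would satisfy $u=u_*+\sum_is_i(u)J_iv(p)$, and hence $\ell_i(u)=s_i(u)$. This forces $s_i(u)=1$ for all $i$, which is impossible. ∎

**REMARK.** The constants are easily evaluated in the standard cases.

1. For $K=\mathbf R^N_+$ and the maximum norm, $\kappa=1$. This recovers the classical condition $\alpha<1$.

2. For the Lorentz cone with $N\ge3$, we have $\kappa=\infty$ and $\gamma=1/\sqrt2$. For the cone of positive semidefinite matrices of order $r\ge2$ with the Frobenius norm, $\kappa=\infty$ and $\gamma=1/\sqrt r$. With continuous obstacles, existence thus holds for $\alpha<\sqrt2-1$ and $\alpha<1/(1+\sqrt r)$ respectively, but no $\alpha>0$ guarantees uniqueness.

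3. For the cone $\{z_1\ge\dots\ge z_N\}$ of $N\ge2$ ordered membranes and the maximum norm, $\kappa=N-1$. Indeed, the allowed hyperplanes are $y_i-y_{i+1}=b$ with $|b|\le2$. The projections preserve the set
$$\Big\{y:\sum_iy_i=0,\ \ \sum_{i\in I}y_i\le|I|(N-|I|)\text{ for all }I\Big\},$$
because the function $l(N-l)$ exceeds the average of its values at $l-1$ and $l+1$ by $1$. This gives $\kappa\le N-1$. Cyclic projections with $b=2$ converge to $(N-1,N-3,\dots,1-N)$, which gives equality.

As an application, we return to the finite-dimensional problem. Call a symmetric positive definite matrix $A$ a *network matrix* if its off-diagonal entries are nonpositive and its row sums are nonnegative. The standard finite difference Laplacians are of this type. Consider (1) on $(\mathbf R^N)^k$, with the cone $K^k$, the mapping $f=A\otimes I$ and the norm $\max_j\|u_j\|$. By [19], there is a solution for every continuous $m$ that is bounded above in the order.

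**COROLLARY 3.9.** *If $\alpha\kappa(K)<1$, this problem has exactly one solution for every $k$, every network matrix and every $\alpha$-Lipschitz $m$. The fixed point iteration converges with ratio $\alpha\kappa$. If $\alpha\kappa(K)>1$, uniqueness fails for some tridiagonal network matrix and some $\alpha$-Lipschitz $m$ that is bounded above in the order.*

**PROOF.** The form $\langle f(u),v\rangle$ is a nonnegative combination of terms $\langle u_i-u_j,v_i-v_j\rangle$ and $\langle u_i,v_i\rangle$. Lemma 2.1 holds term by term, so the proof of Lemma 3.2 applies unchanged. This gives the first assertion.

For the second, take the matrix of the quadratic form in (4) and, in the notation of the proof of Theorem 3.5 (iv), put

$$m(u)=p\big(\vartheta([y^*(u_k-o_k)])\big).$$

By (8), $v(p(0))$ and $v(p(1))$ are distinct solutions. ∎

Thus a smallness condition in the uniform norm gives uniqueness for all network matrices at once precisely when the cone is polyhedral.

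Two questions are not settled here: the borderline case $\alpha\kappa=1$ of Theorem 3.5, and the exact existence threshold for continuous obstacles, which Theorem 3.8 places between $\gamma/(1+\gamma)$ and $2\gamma$.
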